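# A Short Proof of the $O(n\log n)$ Bound for Constrained Network Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that a Nash equilibrium of Towsley and Wynter's capacity-constrained quadratic game on a complete bipartite network can be computed in $O(n\log n)$ arithmetic operations, where $n$ is the number of nodes. The output is a list of $O(n)$ numbers from which any flow is read in constant time. The algorithm is a single greedy pass, and its correctness follows from two inequalities. We also obtain their common-multiplier solution, within the same bound, from one scalar equation. That solution is an equilibrium when its flows are nonnegative.

## 1 Introduction

We study selfish routing from overloaded nodes to nodes with spare capacity. Each sender splits part or all of its load among the receivers and earns a quadratic payoff. The senders interact through their payoffs and also through the receivers' capacities, which they share.

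Towsley and Wynter [9] give an $O(n\log n)$ dual algorithm for this game. They look for an equilibrium in which all senders attach the same multiplier to each capacity, a normalized equilibrium in the sense of Rosen [7]. Their argument inverts a block matrix, orders the senders and the receivers, merges the two orders by aggregate flow rate, and adds a sensitivity analysis. A binary search then locates the tight constraints. Their optimality conditions omit the requirement that flows be nonnegative, and their solution can violate it (Section 5).

Several papers treat related games without shared capacities. Huang [6] builds equilibria by flow augmentation for affine atomic splittable routing on a class of networks that includes parallel links. Caldentey and Haugh [2] describe the equilibrium of a linear multi-market Cournot game with firm budgets by means of cutoffs. Harks and Timmermans [4] give a polynomial algorithm for singleton games with player-specific affine costs.

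Our algorithm is a form of progressive filling, the classical method for max-min fair allocation [1]: raise flows at equal rates and freeze those that meet a constraint. Harks et al. [3] use that method to define the payoffs of a routing game. We use it, as Huang uses augmentation, to construct an equilibrium.

The observation behind our proof is that a full receiver can simply be frozen. Senders may later wish to send it more, but the shared constraint prevents them, and they never wish to send it less. So no flow is ever revised, and no tight set has to be guessed. This proves the $O(n\log n)$ bound for every instance of the game, with nonnegativity enforced and without the assumption in [9] that total capacity covers total load.

The capacity multipliers of this equilibrium may differ between senders. We therefore show separately how to compute the particular solution sought in [9]. When that solution has a negative flow, the greedy pass still returns an equilibrium, but we do not claim one with common multipliers.

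Section 2 defines the game. Section 3 constructs an equilibrium, and Section 4 computes it, completing the proof of the main theorem. Section 5 treats common multipliers and is not needed for that proof.

## 2 Preliminaries

Let $S$ and $R$ be nonempty sets of *senders* and *receivers*, with $n=|S|+|R|$. Sender $i$ has excess load $A_i>0$. Receiver $k$ has residual capacity $C_k>0$ and a preference parameter $\beta_k\ge0$. Every sender may use every receiver. For a flow $x=(x_{ik})$, write
$$y_k=\sum_{i\in S}x_{ik},\qquad z_i=\sum_{k\in R}x_{ik}.$$
Sender $i$ chooses its row of $x$ to maximize
$$U_i(x)=\sum_{k\in R}x_{ik}(\beta_k-y_k)\tag{1}$$
subject to
$$z_i\le A_i,\qquad y_k\le C_k\quad(k\in R),\qquad x_{ik}\ge0\quad(k\in R).\tag{2}$$
This is the game (3)–(6) of [9], where the loads and capacities are written $\tilde A_i$ and $\tilde C_k$.

A flow is *feasible* if it satisfies (2) for all $i$. A feasible flow is a *Nash equilibrium* if no sender can raise its payoff by changing its own row while keeping the flow feasible.

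We count arithmetic operations and comparisons at unit cost. A flow has $|S||R|$ entries, so, as in [9], it is returned implicitly. To *compute* a flow means to output $O(n)$ numbers from which any $x_{ik}$ is obtained in $O(1)$ operations. We write $[u]^+=\max\{u,0\}$.

## 3 Optimal solutions

We begin with the usual first-order test. Let $m_{ik}=\beta_k-y_k-x_{ik}$ be the marginal payoff of sender $i$ at receiver $k$.

**Lemma 1** *Let $x$ be feasible. Suppose each sender $i$ has a number $\mu_i\ge0$, which is zero unless $z_i=A_i$, such that for all $k\in R$:*

*(a) if $x_{ik}>0$, then $m_{ik}\ge\mu_i$;*

*(b) if $y_k<C_k$, then $m_{ik}\le\mu_i$.*

*Then $x$ is a Nash equilibrium.*

**Proof.** Let sender $i$ make a feasible change from $x_{ik}$ to $x_{ik}+d_k$, for $k\in R$. If $d_k<0$ then $x_{ik}>0$, and if $d_k>0$ then $y_k<C_k$. In both cases $m_{ik}d_k\le\mu_id_k$. The sender's gain is therefore
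$$\sum_k\left(m_{ik}d_k-d_k^2\right)\le\mu_i\sum_kd_k\le0,$$
where the last step holds because $\mu_i>0$ forces $z_i=A_i$, and hence $\sum_kd_k\le0$. ∎

We now build a flow over time. At time $0$ all flows are zero, all senders are *active*, all receivers are *waiting*, and a *level* $L$ equals $\max_k\beta_k$. Let $a(t)$ be the number of active senders at time $t$. The *filling process* follows three rules.

1. The level falls at rate $a(t)+1$. The process ends at the time $T$ when $L=0$.
2. Receiver $k$ *opens* at the time $o_k$ when $L=\beta_k$. It *closes* at the time $c_k$ when its total inflow reaches $C_k$.
3. Each active sender sends flow at unit rate to each open receiver. Sender $i$ *stops* at the time $\tau_i$ when its total outflow reaches $A_i$.

The first rule keeps $L$ equal to the marginal payoff of an active sender at an open receiver.

Each node changes state at most twice, and all rates are constant between changes. The level falls at rate at least one, so the process ends, and every receiver has opened by time $T$. Set $c_k=T$ if $k$ never closes, and $\tau_i=T$ if $i$ never stops. The final flow is
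$$x_{ik}=\left[\min\{\tau_i,c_k\}-o_k\right]^+.\tag{3}$$

**Theorem 1** *The flow (3) is a Nash equilibrium of (1)–(2).*

**Proof.** The flow is feasible by rules 2 and 3. Between times $o_k$ and $T$ the level falls by $\beta_k$, so
$$\beta_k=T-o_k+\int_{o_k}^{T}a(t)\,dt,\qquad\text{while}\qquad y_k=\int_{o_k}^{c_k}a(t)\,dt.$$
Hence
$$\beta_k-y_k\ge T-o_k,\quad\text{with equality if }c_k=T.\tag{4}$$

Apply Lemma 1 with $\mu_i=T-\tau_i$. This number is nonnegative, and it is positive only if $i$ has stopped, in which case $z_i=A_i$.

(a) If $x_{ik}>0$, then (3) gives $x_{ik}\le\tau_i-o_k$. By (4),
$$m_{ik}\ge(T-o_k)-(\tau_i-o_k)=\mu_i.$$

(b) If $y_k<C_k$, then $c_k=T$, and (3) gives $x_{ik}\ge\tau_i-o_k$. By the equality case of (4),
$$m_{ik}\le(T-o_k)-(\tau_i-o_k)=\mu_i.\qquad∎$$

## 4 An $O(n\log n)$ algorithm for the constrained Nash network equilibrium

It remains to run the process from one change of state to the next.

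*Notation.* Let $a$ and $b$ be the current numbers of active senders and open receivers. Put $Y(t)=\int_0^ta$ and $Z(t)=\int_0^tb$. Every active sender has sent exactly $Z(t)$, so sender $i$ stops when $Z=A_i$. An open receiver $k$ has received $Y(t)-Y(o_k)$, so it closes when $Y$ reaches $K_k=Y(o_k)+C_k$. Thus no individual flow needs to be tracked.

**Algorithm 1.**

1. *Initialization.* Set $t=Y=Z=0$ and $L=\max_k\beta_k$. All senders are active and all receivers are waiting.

2. *Loop.*

   (a) Open each waiting $k$ with $\beta_k=L$, setting $o_k=t$ and $K_k=Y+C_k$. Close each open $k$ with $K_k=Y$, setting $c_k=t$. Stop each active $i$ with $A_i=Z$, setting $\tau_i=t$. If $L=0$, go to step 3.

   (b) Set
   $$\delta=\min\left\{\frac{L-\max_{k\text{ waiting}}\beta_k}{a+1},\ \ \frac{\min_{k\text{ open}}K_k-Y}{a},\ \ \frac{\min_{i\text{ active}}A_i-Z}{b}\right\}.$$
   An empty maximum is $0$, and the last two terms are omitted if $ab=0$.

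   (c) Increase $t$, $Y$, $Z$ by $\delta$, $a\delta$, $b\delta$, respectively. Decrease $L$ by $(a+1)\delta$ and return to (a).

3. *Termination.* Set all unassigned $c_k$ and $\tau_i$ to $t$. Output the numbers $o_k,c_k,\tau_i$.

**Theorem 2 (Main theorem)** *Every instance of the game (1)–(2) has a Nash equilibrium, and Algorithm 1 computes one in $O(n\log n)$ operations.*

**Proof.** The number $\delta$ is the time until the next change of state or the end of the process. So the algorithm follows the filling process exactly, and by Theorem 1 its output describes an equilibrium through (3).

Keep the waiting receivers, the open receivers and the active senders in three heaps, keyed by $\beta_k$, $K_k$ and $A_i$. There are at most $|S|+2|R|$ changes of state, each costing $O(\log n)$. The rest of a pass through the loop costs $O(1)$, and every pass except possibly the last contains a change of state. ∎

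**Remark.** The preference functions $P_k=\beta_k-\sum_lw_{lk}x_{lk}$ are introduced in [9] with general weights, but the game solved there has $w_{lk}=1$. For arbitrary positive weights, let $i$ send to $k$ at rate $1/w_{ik}$ in rule 3. Then (3) holds for $w_{ik}x_{ik}$, and (4) holds for $P_k$. The proofs of Lemma 1 and Theorem 1 go through with $m_{ik}=P_k-w_{ik}x_{ik}$ and with $w_{ik}d_k^2$ in place of $d_k^2$. Updating each node's total rate after every change of state gives an $O(n^2)$ algorithm for this larger game, whose input has $|S||R|$ weights.

## 5 An $O(n\log n)$ dual algorithm for common multipliers

With the signs of the multipliers reversed, the solution sought in [9] is defined by the following conditions, for all $i\in S$ and $k\in R$:
$$\beta_k-y_k-x_{ik}=\lambda_k+\mu_i,\tag{5}$$
$$\min\{\lambda_k,\ C_k-y_k\}=0,\qquad\min\{\mu_i,\ A_i-z_i\}=0.\tag{6}$$
Equations (15)–(17) of [9] express this solution in terms of the tight constraints.

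Conditions (5)–(6) do not imply $x\ge0$. Take one sender with $A_1=1$ and two receivers with $C=(2,2)$ and $\beta=(6,2)$. The conditions hold with $x=(3/2,-1/2)$, $\lambda=0$ and $\mu_1=3$. The only equilibrium is $x=(1,0)$, which Algorithm 1 returns.

We reduce (5)–(6) to one scalar equation, as Sonin et al. [8] do for the fully active regime of a different allocation game. We solve it by the breakpoint search familiar from quadratic knapsack problems [5], which takes the place of the search over nodes in [9]. The uniqueness argument is Rosen's [7].

**Theorem 3** *The system (5)–(6) has a solution, which can be computed in $O(n\log n)$ operations. All solutions have the same flow $x$. If $x\ge0$, then $x$ is a Nash equilibrium of (1)–(2).*

**Proof.** *Reduction.* Let $s=|S|$ and $r=|R|$. As functions of a real number $q$, define
$$z_i=\min\{A_i,q\},\qquad\mu_i=\frac{q-z_i}{r},\qquad M=\sum_i\mu_i,\qquad y_k=\min\left\{C_k,\frac{s\beta_k-M}{s+1}\right\},$$
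and let $g(q)=\sum_iz_i-\sum_ky_k$. At a zero of $g$, put
$$x_{ik}=\frac{y_k+M}{s}-\mu_i,\qquad\lambda_k=\beta_k-\frac{(s+1)y_k+M}{s}.$$
Then (5) and (6) hold by substitution, provided that $x$ has column sums $y_k$ and row sums $z_i$. Column $k$ sums to $y_k+M-M=y_k$. Since $\sum_ky_k+rM=\sum_i(z_i+r\mu_i)=sq$, row $i$ sums to $q-r\mu_i=z_i$.

*Search.* The function $g$ is continuous and can be evaluated in $O(n)$ operations. We have $g(0)\le0$. At $\bar q=\max_iA_i+r\max_k\beta_k$, every $y_k$ is at most zero, so $g(\bar q)>0$.

Sort the points $0$, $\bar q$ and $A_i$ $(i\in S)$. By binary search, find consecutive points $q_0<q_1$ with $g(q_0)\le0<g(q_1)$. On $[q_0,q_1]$ the functions $z_i$ and $M$ are affine, so each $y_k$ has at most one breakpoint there. Compute and sort these breakpoints, and search again in the same way. On the resulting interval $g$ is affine, and interpolation gives a zero. The total cost is $O(n\log n)$.

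*Uniqueness.* Let $\Delta$ denote the difference between two solutions. By (6), $\Delta\lambda_k\,\Delta y_k\ge0$ and $\Delta\mu_i\,\Delta z_i\ge0$. Subtract the two copies of (5), multiply by $\Delta x_{ik}$, and sum:
$$-\sum_k(\Delta y_k)^2-\sum_{i,k}(\Delta x_{ik})^2=\sum_k\Delta\lambda_k\,\Delta y_k+\sum_i\Delta\mu_i\,\Delta z_i\ge0.$$
Hence $\Delta x=0$.

*Equilibrium.* If $x\ge0$, then $x$ is feasible. Moreover $m_{ik}=\lambda_k+\mu_i\ge\mu_i$, with equality when $y_k<C_k$. Lemma 1 applies. ∎

The least entry of $x$ is $(\min_ky_k+M)/s-\max_i\mu_i$, so its sign can be tested in $O(n)$ operations. One may therefore return the solution of Theorem 3 when it is nonnegative, and run Algorithm 1 otherwise. This yields an equilibrium of every instance in $O(n\log n)$ operations, and it yields the solution sought in [9] whenever that solution is feasible.

## References

[1] D. Bertsekas and R. Gallager, *Data Networks*, 2nd edition, Prentice Hall, 1992.

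[2] R. Caldentey and M. B. Haugh, "Multimarket Cournot equilibria with heterogeneous resource-constrained firms", *Operations Research*, 940–956, 2024, doi:10.1287/opre.2022.0664.

[3] T. Harks, M. Hoefer, K. Schewior and A. Skopalik, "Routing games with progressive filling", arXiv:1308.3161, 2013.

[4] T. Harks and V. Timmermans, "Equilibrium computation in resource allocation games", *Mathematical Programming* 194, 1–34, 2022.

[5] R. Helgason, J. Kennington and H. Lall, "A polynomially bounded algorithm for a singly constrained quadratic program", *Mathematical Programming* 18, 338–343, 1980.

[6] C.-C. Huang, "Collusion in atomic splittable routing games", *Theory of Computing Systems*, 2013, doi:10.1007/s00224-012-9421-4.

[7] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games", *Econometrica* 33, 520–534, 1965.

[8] I. M. Sonin, G. Gaitsgori and Y. Malinovsky, "The game of marginal utilities", arXiv:2608.10373, 2026.

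[9] D. Towsley and L. Wynter, "An $O(n\log n)$ algorithm for constrained network Nash equilibrium", IBM Research Report RC23828, 2005.
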